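# Decomposition Methods Can Be Exponentially Faster for ν-SVM than for C-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract** With matching parameters, ν-SVM and C-SVM have the same optimal solutions, and experiments have suggested that decomposition methods find them about equally difficult. We show that the two iteration counts can differ exponentially. On any non-separable training set whose classes share no feature vector, every two-variable decomposition method for C-SVM that starts from zero needs Ω(C) iterations. The method of Chang and Lin for ν-SVM passes the same stopping test after O(log C) iterations. We then consider $l$ random points in a fixed dimension with the linear kernel. There C-SVM needs Ω(lC) iterations under every rule for selecting pairs, while ν-SVM needs at most $l^2\log C$, up to logarithmic factors in $l$. This upper bound holds for every initial point, and as such its exponent 2 is optimal.

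## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_l\in\mathbb R^n$ be training vectors with labels $y_i\in\{1,-1\}$, both labels being present, and let $\phi_i=\phi(\mathbf x_i)$ be their images in a feature space. Write $Z\boldsymbol\alpha\equiv\sum_i\alpha_iy_i\phi_i$ and $Q_{ij}\equiv y_iy_j\phi_i^T\phi_j$, and let $\mathbf e$ be the vector of ones. The dual of C-SVM is

$$(D_C)\qquad \min\ \tfrac12\bar{\boldsymbol\alpha}^T\mathbf Q\bar{\boldsymbol\alpha}-\mathbf e^T\bar{\boldsymbol\alpha},\qquad \mathbf y^T\bar{\boldsymbol\alpha}=0,\quad 0\le\bar\alpha_i\le C.$$

The dual of ν-SVM (Schölkopf et al. 2000), in the scaled form used for computation, is

$$(D_\nu)\qquad \min\ f(\boldsymbol\alpha)\equiv\tfrac12\boldsymbol\alpha^T\mathbf Q\boldsymbol\alpha,\qquad \mathbf y^T\boldsymbol\alpha=0,\quad \mathbf e^T\boldsymbol\alpha=\nu l,\quad 0\le\alpha_i\le1.$$

Chang and Lin (2001) show that if $\bar{\boldsymbol\alpha}$ solves $(D_C)$ and $\nu=\mathbf e^T\bar{\boldsymbol\alpha}/(Cl)$, the two optimal solution sets agree up to the factor $C$. We say that this ν *matches* $C$. They also give a decomposition method for $(D_\nu)$. Their experiments with the RBF kernel produce similar iteration counts for matching parameters, and they conclude that removing $C$ from the formulation does not remove the difficulty caused by a large $C$.

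We ask how far apart the two counts can be. To compare them we apply one stopping test to both. A feasible $\bar{\boldsymbol\alpha}$ is an *ε-solution* of $(D_C)$ if, for $\mathbf w=Z\bar{\boldsymbol\alpha}$ and some $b$, the numbers $s_i\equiv y_i(\mathbf w^T\phi_i+b)-1$ satisfy

$$s_i\ge-\epsilon/2\ \text{ if }\bar\alpha_i<C,\qquad s_i\le\epsilon/2\ \text{ if }\bar\alpha_i>0.\tag{1.1}$$

This is the usual requirement that no pair violate the KKT condition by more than ε.

Let $T_C$ be the number of iterations that a decomposition method for $(D_C)$, started at zero, needs to reach an ε-solution. Let $T_\nu$ be the number that Chang and Lin's two-variable method, run with the matching ν, needs until $C\boldsymbol\alpha$ is an ε-solution. Throughout, $C\ge1$, $0<\epsilon\le1$, and $\|\phi_i\|\le1$. The last condition is a normalization, as rescaling the kernel only rescales $C$.

That large values of $C$ are difficult is well known. Keerthi and Lin (2003) show that for non-separable data the dual solution eventually grows linearly in $C$. Kao et al. (2004) use this to explain the slow convergence for linear SVM, and study alpha seeding as a remedy. In Section 2 we give a form of their explanation that holds for every working set selection.

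Linear convergence of related methods has also been studied (List and Simon 2009; Wang and Lin 2014; López and Dorronsoro 2015; Ramesh et al. 2023; Gupta 2026). Here we need a rate that remains valid as $C\to\infty$. In Section 3 we obtain one for $(D_\nu)$ and deduce the exponential gap (Theorem 2). To our knowledge, this gap has not been observed before.

The constant in Theorem 2 depends on the data. In Section 4 we determine the dependence on $l$ for random data (Theorem 3). Section 5 discusses the scope of the results.

## 2 A Lower Bound for C-SVM

An iteration of a decomposition method selects at most $q$ variables and minimizes the objective over them exactly. In this section the selection is arbitrary. We begin by bounding the distance that such a method can travel.

**Lemma 1** *Let $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^t$ be iterates of a decomposition method for $(D_C)$ or $(D_\nu)$, and let $S$ be the total decrease of the objective. Then*

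$$\Big(\sum_{k<t}\|Z(\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k)\|\Big)^2\le2tS.\tag{2.1}$$

*If $q=2$, every 1-Lipschitz function ψ on the feature space satisfies*

$$\Big(\sum_iy_i(\alpha^t_i-\alpha^0_i)\psi(\phi_i)\Big)^2\le2tS.\tag{2.2}$$

**Proof.** Put $\mathbf d=\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k$. Since $\boldsymbol\alpha^{k+1}$ solves the sub-problem, the derivative of the objective there in the direction $-\mathbf d$ is nonnegative. Hence the iteration decreases the objective by at least $\frac12\|Z\mathbf d\|^2$, and the Cauchy–Schwarz inequality gives (2.1).

If only variables $i$ and $j$ change, then $y_id_i=-y_jd_j$, so

$$\|Z\mathbf d\|=|d_i|\,\|\phi_i-\phi_j\|\ge|y_id_i\psi(\phi_i)+y_jd_j\psi(\phi_j)|.$$

Summing over the iterations gives (2.2). □

In other words, a two-variable step transports mass between two training points, and ψ certifies the total transport cost as in Kantorovich duality.

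Let $\delta_q$ be the smallest distance between the affine hull of some positive $\phi_i$ and the affine hull of some negative $\phi_i$, where at most $q$ points are used in all. Thus $\delta_2$ is the smallest distance between two points with opposite labels. For the linear kernel and points in general position, $\delta_q>0$ whenever $q\le n+1$.

Let $E$ be the minimum over $(\mathbf w,b)$ of the number of indices with $y_i(\mathbf w^T\phi_i+b)\le0$. The data are non-separable exactly when $E\ge1$.

**Theorem 1** *Starting from zero, any decomposition method for $(D_C)$ needs at least $\delta_q^2\,\mathbf e^T\bar{\boldsymbol\alpha}/8$ iterations to reach $\bar{\boldsymbol\alpha}$. In particular, $T_C\ge\delta_q^2EC/8$.*

**Proof.** A step $\mathbf d$ has $\mathbf y^T\mathbf d=0$, so its components sum to $\mathbf e^T\mathbf d/2$ in each class. If this number is nonzero, $2Z\mathbf d/\mathbf e^T\mathbf d$ is a difference of points from two affine hulls as above. Therefore $\|Z\mathbf d\|\ge\delta_q|\mathbf e^T\mathbf d|/2$. Since $S\le\mathbf e^T\bar{\boldsymbol\alpha}$, (2.1) gives the first claim.

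At an ε-solution, at least $E$ indices have $s_i\le-1$. By (1.1) they have $\bar\alpha_i=C$. □

## 3 The Decomposition Method for ν-SVM

We recall the method of Chang and Lin (2001) with $q=2$, and call it the *ν-method*. Let $\mathbf g=\mathbf Q\boldsymbol\alpha$. For each label $y$ define

$$M_y\equiv\max\{g_j\mid y_j=y,\ \alpha_j>0\},\qquad m_y\equiv\min\{g_i\mid y_i=y,\ \alpha_i<1\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The *gap* is

$$G(\boldsymbol\alpha)\equiv\max\{0,\ M_1-m_1,\ M_{-1}-m_{-1}\}.$$

If $G=0$, the point is optimal and we keep it fixed. Otherwise the method selects a pair $i,j$ from one class that attains the gap, with ties broken arbitrarily. It increases $\alpha_i$ and decreases $\alpha_j$ by the step length

$$\lambda=\min\{G/\|\phi_i-\phi_j\|^2,\ 1-\alpha_i,\ \alpha_j\}.$$

Each component of $\mathbf g$ changes by at most $2\lambda$. Only $i$ can enter the set defining $M_y$, only $j$ can enter the set defining $m_y$, and $g_i<g_j$. Hence the new point $\boldsymbol\alpha'$ satisfies

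$$f(\boldsymbol\alpha)-f(\boldsymbol\alpha')\ge\lambda G(\boldsymbol\alpha)/2,\qquad G(\boldsymbol\alpha')\le G(\boldsymbol\alpha)+4\lambda.\tag{3.1}$$

Let $\Delta(\boldsymbol\alpha)$ be the excess of $f(\boldsymbol\alpha)$ over the optimal value. First-order optimality gives, for every optimal $\boldsymbol\alpha^*$,

$$\|Z(\boldsymbol\alpha-\boldsymbol\alpha^*)\|\le\sqrt{2\Delta(\boldsymbol\alpha)}.\tag{3.2}$$

The first lemma uses Hoffman's error bound, as Wang and Lin (2014) do. What is special to $(D_\nu)$ is that the objective has no linear term and ν occurs only on a right-hand side.

**Lemma 2** *There is an $H\ge1$, depending on the data but not on ν, such that for each feasible $\boldsymbol\alpha$ of $(D_\nu)$ some optimal $\boldsymbol\alpha^*$ satisfies*

$$\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_1\le H\|Z(\boldsymbol\alpha-\boldsymbol\alpha^*)\|.\tag{3.3}$$

*Whenever (3.3) holds,*

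$$G(\boldsymbol\alpha)\ge\sqrt{2\Delta(\boldsymbol\alpha)}/H.\tag{3.4}$$

**Proof.** By (3.2), all optimal solutions have the same image $\mathbf z^*$ under $Z$. The optimal set is thus described by the constraints of $(D_\nu)$ and the equation $Z\boldsymbol\alpha=\mathbf z^*$ in the span of the $\phi_i$. By Hoffman (1952), the distance to the solution set of a consistent linear system is at most a constant times the violation, and the constant does not depend on the right-hand side. This proves (3.3).

Put $\mathbf d=\boldsymbol\alpha-\boldsymbol\alpha^*$, whose components sum to zero in each class. If $d_j>0$ then $g_j\le M_{y_j}$, and if $d_i<0$ then $g_i\ge m_{y_i}$. By convexity, (3.2), and (3.3),

$$\Delta\le\mathbf g^T\mathbf d\le G\|\mathbf d\|_1/2\le GH\sqrt{2\Delta}/2.\qquad\square$$

A step that ends at a bound may make almost no progress. List and Simon (2009) deal with this by grouping consecutive iterations. We use the same idea with a more precise group size, which will matter in Section 4. Define

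$$N(\boldsymbol\alpha)\equiv\#\{i\mid m_{y_i}\le g_i\le M_{y_i}\}\le l.$$

**Lemma 3** *Suppose each of the first $N(\boldsymbol\alpha)+1$ iterations from $\boldsymbol\alpha$ starts with a gap of at least $\Gamma>0$. Then their step lengths sum to at least $\Gamma/16$, and they decrease $f$ by at least $\Gamma^2/32$.*

**Proof.** Assume the sum is less than $\Gamma/16$. A step that reaches no bound has length at least $\Gamma/4$, so every step reaches a bound. Also, each gradient component stays within less than $\Gamma/8$ of its initial value $h_i\equiv(\mathbf Q\boldsymbol\alpha)_i$.

Fix a class. At iteration $k$, let $\hat M_k$ be the largest $h_j$ with $\alpha^k_j>0$ in this class, and let $\hat m_k$ be the smallest $h_i$ with $\alpha^k_i<1$. If the iteration selects $i,j$ from this class, then

$$h_j-h_i>3\Gamma/4,\qquad h_j>\hat M_k-\Gamma/4,\qquad h_i<\hat m_k+\Gamma/4.$$

Since $\hat m_k\le h_i<h_j\le\hat M_k$, the sequence $\hat M_k$ never increases and $\hat m_k$ never decreases. In particular, every selected index is counted by $N(\boldsymbol\alpha)$.

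Let $k'$ be the last iteration that selects this class. Every decreased variable has $h_j>\hat M_{k'}-\Gamma/4$, and every increased variable has $h_i<\hat m_{k'}+\Gamma/4$. As $\hat M_{k'}-\hat m_{k'}>3\Gamma/4$, no variable is both increased and decreased.

A variable that reaches a bound is therefore not selected again. This allows at most $N(\boldsymbol\alpha)$ iterations, a contradiction. The claim about $f$ follows from (3.1). □

Next we connect the two problems' measures of accuracy.

**Lemma 4** *Let ν match $C$, and let $\boldsymbol\alpha$ be feasible for $(D_\nu)$. If $G(\boldsymbol\alpha)+\sqrt{2\Delta(\boldsymbol\alpha)}\le\epsilon/(2C)$, then $C\boldsymbol\alpha$ is an ε-solution of $(D_C)$.*

**Proof.** Let $C\boldsymbol\alpha^*$ solve $(D_C)$ with multiplier $b$. Put $r_y=(1-by)/C$ and $\mathbf g^*=\mathbf Q\boldsymbol\alpha^*$. Then $g_i^*\ge r_{y_i}$ if $\alpha_i^*<1$, and $g_i^*\le r_{y_i}$ if $\alpha_i^*>0$. By (3.2), $|g_i-g_i^*|\le\sqrt{2\Delta}$. It suffices to show that for each label $y$,

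$$M_y\le r_y+G+\sqrt{2\Delta},\qquad m_y\ge r_y-G-\sqrt{2\Delta}.$$

This is immediate if $\boldsymbol\alpha$ and $\boldsymbol\alpha^*$ agree on the class. Otherwise, their class sums being equal, some $i$ in the class has $\alpha_i<\alpha_i^*$. Then $m_y\le g_i\le r_y+\sqrt{2\Delta}$, and $M_y\le m_y+G$ gives the first inequality. An index with $\alpha_j>\alpha_j^*$ gives the second. □

We can now bound the number of iterations.

**Theorem 2** *For every ν, any $l+1$ consecutive iterations of the ν-method reduce Δ by a factor of at least $1+1/(16H^2)$. If ν matches $C$, then from any feasible initial point,*

$$T_\nu\le35(l+1)H^2\ln(10lC/\epsilon).\tag{3.5}$$

*Consequently, on any non-separable training set with $\delta_q>0$, and for fixed ε,*

$$T_\nu=O(\log C)\quad\text{and}\quad T_C=\Omega(C)\qquad\text{as }C\to\infty,$$

*however the working sets of size $q$ are selected for $(D_C)$.*

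**Proof.** Suppose $l+1$ iterations reduce the excess from Δ to $\Delta'$. By (3.4), they all start with gaps of at least $\sqrt{2\Delta'}/H$. Lemma 3 gives $\Delta-\Delta'\ge\Delta'/(16H^2)$.

Initially $\Delta\le l^2/2$. Hence $\Delta\le\eta\equiv\epsilon^2/(200C^2)$ after $\lceil2(1+16H^2)\ln(10lC/\epsilon)\rceil$ groups of $l+1$ iterations. By Lemma 3, the next group contains an iterate with $G\le\sqrt{32\eta}$. At this iterate $G+\sqrt{2\Delta}\le5\sqrt{2\eta}=\epsilon/(2C)$, so Lemma 4 applies. Counting the groups gives (3.5). The bound on $T_C$ is Theorem 1. □

The following example shows that the logarithm is needed. Take unit vectors $\mathbf u,\mathbf v\in\mathbb R^2$ with $\mathbf u^T\mathbf v=1/2$. Use the linear kernel and the points $-\mathbf u,\mathbf u/2,-\mathbf v,\mathbf v$ with $\mathbf y=[1,1,-1,-1]^T$. The two segments cross, so the data are non-separable.

Put $p=\alpha_2/2-\alpha_1$ and $r=\alpha_4-\alpha_3$. When each class sum is $3/2+\sigma$, $(D_\nu)$ becomes

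$$\min\ \tfrac12(p^2-pr+r^2),\qquad -\tfrac34+\tfrac\sigma2\le p\le-\sigma,\quad |r|\le\tfrac12-\sigma.$$

For small $\sigma\ge0$ the optimal value is $3\sigma^2/8$, so a large $C$ is matched by $\sigma=8/(3C)$.

Chang and Lin's initial point puts $p$ and $r$ at their lower bounds. Each iteration performs either $p\leftarrow\min(r/2,-\sigma)$ or $r\leftarrow p/2$, so $\min(|p|,|r|)$ is at most halved. An ε-solution has $G\le\epsilon/C$, and hence $|p|,|r|=O(1/C)$ by (3.2) and (3.4). Therefore $T_\nu\ge\log_2C-O(1)$.

An exponential gap can also occur when $\mathbf Q$ is positive definite. We use the observation of Keerthi and Lin (2003) that a wide RBF kernel behaves like the linear kernel.

**Corollary 1** *Let distinct points in the unit ball be linearly non-separable, and let $H$ and $\delta_2$ refer to the linear kernel. Fix $C'\ge1$ and ε. For all sufficiently small γ, the kernel $e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$ with $C=C'/(2\gamma)$ and $q=2$ gives*

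$$T_C\ge\delta_2^2C'/9,\qquad T_\nu\le140(l+1)H^2\ln(10lC'/\epsilon).$$

**Proof.** Replacing $\phi(\mathbf x)$ by $(\phi(\mathbf x)-\phi(\mathbf 0))/\sqrt{2\gamma}$ and $C$ by $C'$ changes neither iteration count. The new vectors have norm at most one, and their inner products tend to $\mathbf x_i^T\mathbf x_j$ as $\gamma\to0$.

Thus $G$ and Δ converge to their values for the linear kernel, uniformly in ν and $\boldsymbol\alpha$. For small γ, (3.4) holds with $2H$ at all points where $\Delta\ge\epsilon^2/(200C'^2)$. The proof of (3.5) needs (3.4) only at such points.

If an ε-solution had $\mathbf e^T\bar{\boldsymbol\alpha}<C'$, then (1.1) would give $(\mathbf Q\bar{\boldsymbol\alpha})_i+by_i\ge1/2$ for all $i$. For small γ, the same $\bar{\boldsymbol\alpha}$ and $b$ would separate the data linearly. Hence $\mathbf e^T\bar{\boldsymbol\alpha}\ge C'$, and Theorem 1 applies. □

So far the matching ν has been given. Searching for it costs only another logarithmic factor.

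**Corollary 2** *Given $C$, a feasible point of $(D_C)$ whose objective value is within ε of the optimum can be found with $O(lH^2\log^2(lC/\epsilon))$ iterations of the ν-method in total.*

**Proof.** Let $\Phi(\nu)$ be the optimal value of $(D_\nu)$ minus $\nu l/C$. It is convex on the interval of feasible ν, and $C^2\min\Phi$ is the optimal value of $(D_C)$. It is also $2l^2$-Lipschitz, because a change of ν by $h$ can be met by a change of $\boldsymbol\alpha$ of 1-norm $|h|l$, and $|g_i|\le l$.

By Theorem 2, we can evaluate Φ from above to accuracy η in $O(lH^2\log(l/\eta))$ iterations. Evaluate it at the two trisection points of the current interval, and discard the outer third next to the larger value. By convexity, the minimum over the interval rises by at most η.

After $k$ rounds and one last evaluation, the error is at most $(k+1)\eta+2l^2(2/3)^k$. This is at most $\epsilon/C^2$ for some $k=O(\log(lC/\epsilon))$ and $\eta=\epsilon/(2(k+1)C^2)$. □

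## 4 The Number of Iterations for Random Data

The constant $H$ may be large, so Theorem 2 does not say how large $C$ must be before the ν-method is faster. We now study this for the linear kernel in a fixed dimension $n\ge2$.

Let the examples be independent and identically distributed, with $\mathbf x$ in the unit ball $X$. We assume:

1. Both classes have positive probability, and their densities on $X$ are bounded above and below by positive constants.
2. The risk $R(\theta)\equiv\mathbb E\max\{0,1-y(\mathbf w^T\mathbf x+b)\}$, where $\theta=(\mathbf w,b)$, has a unique minimizer $\theta_0=(\mathbf w_0,b_0)$. Both hyperplanes $\mathbf w_0^T\mathbf x+b_0=\pm1$ meet the interior of $X$.

For example, $\mathbf x$ may be uniform and $y$ the sign of its first coordinate, flipped with a small positive probability.

Below, $L\equiv\ln l$, and $l$ is sufficiently large. The letters $c$ and $A$ denote positive constants that depend only on the distribution and may change from line to line.

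Choose a small closed ball $U$ around $\theta_0$, a ball $B\subset X$, and $\epsilon_0\in(0,1]$ such that every $\theta\in U$ has these properties:

- $\|\mathbf w\|\ge\|\mathbf w_0\|/2$.
- The hyperplanes $\mathbf w^T\mathbf x+b=\pm1$ each contain a disc of radius $c$ that lies in $X$ at distance at least $c$ from its boundary.
- $\mathbf w^T\mathbf x+b>1+\epsilon_0$ on $B$.

After decreasing $\epsilon_0$, we also have $R\ge R(\theta_0)+4\epsilon_0$ on the boundary of $U$.

With probability tending to one, the following three statements hold. First, the empirical risk is within $\epsilon_0/2$ of $R$ on $U$. Second,

$$\sum_{y_i=-1}\operatorname{dist}(\mathbf x_i,\mathbb R^n\setminus B)\ge cl.\tag{4.1}$$

Third, for every set $W$ obtained by fixing a label and intersecting a ball with a slab, the number $\#W$ of examples in $W$ satisfies

$$\tfrac12lP(W)-AL\le\#W\le2lP(W)+AL.\tag{4.2}$$

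The first two follow from the law of large numbers. The third follows from the relative deviation inequalities for classes of finite VC dimension (Boucheron et al. 2005, Theorem 5.1). We work on this event from now on.

**Lemma 5** *Let $C\ge1$ and $\epsilon\le\epsilon_0$. The pair $\theta=(\mathbf w,b)$ of any ε-solution of $(D_C)$ lies in $U$. This remains true if at most $n+2$ examples are deleted.*

**Proof.** Let $R'$ be the total hinge loss of the remaining examples divided by $l$. It is within $\epsilon_0$ of $R$ on $U$. By convexity, $R'\ge R'(\theta_0)+2\epsilon_0$ outside $U$.

On the other hand, the duality gap is $\sum_i(\bar\alpha_is_i+C\max\{0,-s_i\})$, which is at most $Cl\epsilon/2$ by (1.1). Comparing primal objective values gives

$$R'(\theta)\le R'(\theta_0)+\epsilon/2+\|\mathbf w_0\|^2/(2Cl).$$

Hence $\theta\in U$. □

Let $\theta_C$ be any primal solution for the parameter $C$. For an index set $J$ of size $n+2$, let $\theta^J$ be the primal solution for $C=1$ after deleting $J$. If its $b$ is not unique, take the midpoint of the optimal interval. Note that $\theta^J$ is independent of the examples in $J$.

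**Lemma 6** *For all $C\ge1$ and all such $J$, we have $\|\theta_C-\theta^J\|\le AL/l$.*

**Proof.** Write $\theta_C=(\mathbf w,b)$ and $\theta^J=(\mathbf w',b')$, and let ζ be their distance. Let $s_i,s_i'$ be the corresponding quantities in (1.1). Let $\boldsymbol\alpha,\boldsymbol\alpha'\in[0,1]^l$ be the scaled dual solutions, with $\boldsymbol\alpha'_J=0$. By Lemma 5,

$$\sum_i(\alpha_i'-\alpha_i)(s_i-s_i')=(\mathbf w'-\mathbf w/C)^T(\mathbf w-\mathbf w')\le A\zeta.\tag{4.3}$$

By the KKT conditions, each term with $i\notin J$ is nonnegative, and equals $|s_i-s_i'|$ if $s_is_i'<0$. The terms in $J$ sum to at least $-A\zeta$.

An affine function that vanishes on both discs belonging to $\theta^J$ is zero. By compactness, the function $(\mathbf w-\mathbf w')^T\mathbf x+b-b'$ therefore has absolute value at least $c\zeta$ at some point of these discs. With a smaller $c$, this remains true on a ball of radius $c$ around that point, contained in $X$.

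Consider examples in this ball whose label corresponds to that disc. For them, $s-s'$ has one fixed sign. Those with $0<|s'|<c\zeta$ and $s'$ of the opposite sign satisfy $ss'<0$. They form a set $W$ as in (4.2), of probability at least a constant times ζ.

If $\zeta>AL/l$ with $A$ large, the left side of (4.3) is thus at least $cl\zeta^2$. This contradicts (4.3) for large $l$. □

Put $\beta\equiv A_1L/l$, where $A_1$ is a sufficiently large constant, and $\tau\equiv L^{-(n+3)}$. For $|J|=n+2$, let $D_J$ be the absolute determinant of the matrix with rows $(y_i\mathbf x_i^T,y_i,1)$, $i\in J$. The next lemma says that the points close to the margin are not too degenerate.

**Lemma 7** *With probability tending to one, the following holds for all $C\ge1$. If $J$ contains both labels and $|s_i(\theta_C)|\le\beta$ for all $i\in J$, then $D_J\ge\beta\tau$.*

**Proof.** By Lemma 6, such a $J$ satisfies $|s_i(\theta^J)|\le2\beta$ for $i\in J$. It suffices to bound the probability, under the original distribution, that some $J$ with both labels has this property, $\theta^J\in U$, and $D_J<\beta\tau$.

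Fix $J$. Condition on its labels and on all other examples, and suppose $\theta^J=(\mathbf w',b')\in U$. Describe $\mathbf x_i$ by its component $\mathbf t_i\in\mathbb R^{n-1}$ orthogonal to $\mathbf w'$ and by $\sigma_i=s_i(\theta^J)/\beta$. For $i\in J$, these coordinates have joint density at most $A\beta^{n+2}$, and we are concerned only with a bounded box. Column operations give

$$D_J=\frac{\beta}{\|\mathbf w'\|}|\Pi|,\qquad \Pi\equiv\det\big(y_i\mathbf t_i^T,\ \sigma_i,\ y_i,\ 1\big)_{i\in J}.$$

As both labels occur, Π is a nonzero polynomial. It is affine in each scalar variable.

For any such polynomial and any $0<p<1$, $|\Pi|^{-p}$ is integrable on the box. Indeed, write $\Pi=u\Pi_1+\Pi_0$ with $\Pi_1\not\equiv0$. Integration over $u$ gives at most a constant times $|\Pi_1|^{-p}$, and we continue by induction.

By Markov's inequality, the probability for this $J$ is $O(\beta^{n+2}\tau^p)$. The sum over all $J$ is $O(L^{n+2-p(n+3)})$, which tends to zero if $p$ is close to one. □

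We add the conclusion of Lemma 7 to our event.

**Lemma 8** *Let ν match some $C\ge1$, and let $C\boldsymbol\alpha^*$ solve $(D_C)$. Then (3.3) holds for every feasible $\boldsymbol\alpha$ with $H=lL^{2n+6}$.*

**Proof.** Put $\theta_C=(\mathbf w,b)$, $s_i=s_i(\theta_C)$, and $\mathbf d=\boldsymbol\alpha-\boldsymbol\alpha^*$. The KKT condition gives $s_id_i\ge0$. Since $\mathbf y^T\mathbf d=\mathbf e^T\mathbf d=0$,

$$\sum_i|s_i||d_i|=\mathbf w^TZ\mathbf d\le A\|Z\mathbf d\|.\tag{4.4}$$

By (4.2), each class has at least $n+2$ points with $|s_i|\le\beta$. We choose $J$ as in Lemma 7 so that

$$|s_i|\ge c\beta\tau\quad\text{for all }i\notin J.\tag{4.5}$$

If the $n+2$ indices with the smallest $|s_i|$ contain both labels, let them form $J$. Replacing the column of ones by $(s_i)_{i\in J}$ leaves $D_J$ unchanged. Hence $D_J\le A\max_J|s_i|$, and (4.5) follows.

Otherwise these indices share a label $y$. Let $I$ consist of the first $n+1$ of them, and form $J$ by adding a point of the other class with $|s_i|\le\beta$. Then $D_J=2|\det(\mathbf x_i^T,1)_{i\in I}|$. The latter matrix maps $(\mathbf w,b-y)$, whose norm is at least $c$, to $(ys_i)_{i\in I}$. Thus $D_J\le A\max_I|s_i|$, and (4.5) follows again.

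From (4.4) and (4.5),

$$\sum_{i\notin J}|d_i|\le A\|Z\mathbf d\|/(\beta\tau).$$

To bound $\mathbf d_J$, consider the vector $\sum_{i\in J}d_i(y_i\mathbf x_i^T,y_i,s_i)$. Its first $n+1$ components are $O(\|Z\mathbf d\|/(\beta\tau))$ by the last inequality. Its last component is $O(\|Z\mathbf d\|)$ by (4.4).

The matrix of this linear system in $\mathbf d_J$ has absolute determinant $D_J\ge\beta\tau$. Its cofactors are $O(\beta)$ for the first $n+1$ components and $O(1)$ for the last. By Cramer's rule,

$$\|\mathbf d_J\|_1\le A\|Z\mathbf d\|/(\beta\tau^2).$$

Since $1/(\beta\tau^2)=lL^{2n+5}/A_1$, the lemma follows. □

Substituting this $H$ into (3.5) would give roughly $l^3$ iterations. The precise group size in Lemma 3 saves a further factor of $l$.

**Theorem 3** *Let $q=2$. With probability tending to one as $l\to\infty$, the following hold simultaneously for all $C\ge1$ and $0<\epsilon\le\epsilon_0$, where ν matches $C$.*

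*(a) For every working set selection, $T_C\ge c\,lC$.*

*(b) From every feasible initial point, $T_\nu\le A\,l^2(\ln l)^{4n+13}\ln(lC/\epsilon)$.*

*(c) If $C\ge l(\ln l)^{2n+7}$, there is a feasible initial point from which $T_\nu\ge c\,l^2/(\ln l)^2$. The same bound holds for every other rule of selecting pairs for $(D_\nu)$.*

**Proof.** (a) At an ε-solution, Lemma 5 and (1.1) imply that positive examples in $B$ have $\bar\alpha_i=0$ and negative examples in $B$ have $\bar\alpha_i=C$. Apply (2.2) with $\psi(\mathbf x)=-\operatorname{dist}(\mathbf x,\mathbb R^n\setminus B)$. By (4.1) its left side is at least $(cCl)^2$, while $S\le Cl$.

(b) Take $H\ge l$ from Lemma 8. We show that halving the excess, from a value $\Delta_0>0$, takes $O(LH^2)$ iterations. The claim then follows as in Theorem 2, since $O(\ln(lC/\epsilon))$ halvings and $l+1$ further iterations suffice.

Put $\Gamma=\sqrt{\Delta_0}/H$. Until the excess is halved, (3.4) gives $G\ge\Gamma$. We also have $\|Z\boldsymbol\alpha\|\ge\sqrt{2\Delta}\ge H\Gamma\ge l\Gamma$. The points counted by $N(\boldsymbol\alpha)$ lie in two slabs of width at most $G/\|Z\boldsymbol\alpha\|$. Therefore, by (4.2),

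$$N(\boldsymbol\alpha)+1\le A\big(L+lG/\|Z\boldsymbol\alpha\|\big)\le AL\,G/\Gamma.\tag{4.6}$$

By (3.1), the step lengths in this period sum to at most $2\Delta_0/\Gamma=2H^2\Gamma$. Hence the increases of the gap sum to at most $8H^2\Gamma$.

By Lemma 3, within $l+1$ iterations we meet a gap of at most $\sqrt{32\Delta_0}\le6H\Gamma$. From there, divide the period into blocks. A block starting at $\boldsymbol\alpha$ ends after $N(\boldsymbol\alpha)+1$ iterations, or earlier if the gap falls below $G(\boldsymbol\alpha)/2$. We bound the sum of the initial gaps of the blocks.

- In a block of full length, the step lengths sum to at least $G(\boldsymbol\alpha)/32$ by Lemma 3. The initial gaps of these blocks thus sum to at most $64H^2\Gamma$.
- In a block that ends early, the gap loses half its initial value. The initial gaps of these blocks thus sum to at most $2(6H\Gamma+8H^2\Gamma)$.

By (4.6), these blocks contain $O(LH^2)$ iterations. At most one block is unfinished when the period ends, and it contains at most $l+1$ iterations.

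(c) Let $C\boldsymbol\alpha^*$ solve $(D_C)$. In the disc on the hyperplane $\mathbf w^T\mathbf x+b=1$ of $\theta_C$, take a regular simplex with $n$ vertices and constant side length. Place balls of a sufficiently small constant radius at its center and vertices.

By (4.2), the central ball contains a positive example $i_0$ with $-\beta<s_{i_0}<0$. The other balls contain positive examples $i_1,\dots,i_n$ with $0<s_{i_k}<\beta$. Thus $\alpha^*_{i_0}=1$ and $\alpha^*_{i_k}=0$ for $k\ge1$.

After projection onto the hyperplane, $\mathbf x_{i_0}$ is a convex combination of $\mathbf x_{i_1},\dots,\mathbf x_{i_n}$. Obtain $\boldsymbol\alpha^0$ from $\boldsymbol\alpha^*$ by setting component $i_0$ to zero and components $i_1,\dots,i_n$ to the coefficients of this combination. Then $\boldsymbol\alpha^0$ is feasible and $\|Z(\boldsymbol\alpha^0-\boldsymbol\alpha^*)\|\le A\beta$. As $\|Z\boldsymbol\alpha^*\|\le A/C$, we have

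$$\Delta(\boldsymbol\alpha^0)\le A(\beta^2+\beta/C)\le A\beta^2.$$

If $C\boldsymbol\alpha^t$ is an ε-solution, Lemma 5 gives $\|Z\boldsymbol\alpha^t\|\le A/C$. By Lemma 8, $\|\boldsymbol\alpha^t-\boldsymbol\alpha^*\|_1\le AH/C\le A/L$.

Now take $\psi(\mathbf x)=\|\mathbf x-\mathbf x_{i_0}\|$. By construction $\sum_iy_i(\alpha_i^0-\alpha_i^*)\psi(\mathbf x_i)\ge c$, so the left side of (2.2) is bounded below by a positive constant. Since $S\le A\beta^2$, we obtain $t\ge c/\beta^2$. □

## 5 Discussions and Conclusions

The two formulations behave differently for a simple reason. On non-separable data, a method for $(D_C)$ must build up a total weight of order $C$, and Lemma 1 limits how fast it can do so. In $(D_\nu)$ this weight is present from the start. What remains is to minimize a norm over a polytope whose facet directions do not depend on ν.

These results do not conflict with the experiments of Chang and Lin (2001), which use an RBF kernel of moderate width and $C\le1000$. Even for the linear kernel, Theorem 3 guarantees an advantage only when $C$ exceeds $l$ by a power of $\ln l$. Beyond that point, for fixed ε, the ratio $T_C/T_\nu$ is at least $C/(l\ln C)$ up to such powers.

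Several questions remain open. Theorem 3 is asymptotic in $l$ for fixed $n$, and we have not optimized its logarithmic factors. Part (c) uses a specially chosen initial point, so it does not exclude a better bound for the standard one. Our upper bounds also concern only the first-order selection of two variables, whereas the lower bounds cover every selection of pairs, including the second-order rule of Fan et al. (2005).

In conclusion, although ν-SVM and C-SVM share their optimal solutions, the choice between them can change the dependence of the iteration count on $C$ from linear to logarithmic.
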